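# Optimal Attacks in Security Diffusion Games Are Hard to Approximate Even with Almost Polynomially More Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security diffusion game, an attacker captures the nodes of a network one at a time, and a node falls faster when more of its neighbors have fallen. Waniek, Michalak and Alshamsi proved that finding an optimal attack from a given seed is NP-complete. We show that the problem stays hard when the number of captured nodes and the time limit are both relaxed. Let $\rho(n)=n^{2^{-11\sqrt{\log\log n}}}$, which eventually exceeds $2^{(\log n)^{1-\delta}}$ for every fixed $\delta>0$. For every fixed $\varepsilon\in(0,1/2)$, on general networks with a given seed and a given defense, it is NP-hard to tell whether all $n$ nodes can be captured in time $T$ or at most $n^\varepsilon$ nodes can be captured in time $\rho(n)T$. We also show that the value of the game, in which the attacker chooses the seed, is NP-hard to approximate within $\rho(n)$. The same factor holds for minimum-time strategic diffusion, where the previous lower bound was logarithmic.

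## 1 Introduction

Security games describe how a defender should divide limited resources among targets that an adversary may attack. When the targets form a network, the loss of one endangers its neighbors. This effect is often modeled as a random contagion [1, 5], or as a spread to a prescribed neighborhood of the first target [6].

Some attacks are instead directed at every step. A firm that approaches a rival's customers decides whom to approach next, and each success makes that customer's friends easier to persuade. Alshamsi, Pinheiro and Hidalgo [2] introduced a model of such strategic diffusion. Waniek, Michalak and Alshamsi [17] added a defender and a time limit, obtaining *security diffusion games*. Their main theorem is that the attacker's problem, called Optimal Attack, is NP-complete. They also solve it on stars, cliques and trees.

The closest further result that we know of is due to Waniek, Elbassioni, Pinheiro, Hidalgo and Alshamsi [16], who study the least time needed to activate a prescribed number of nodes in an edge-weighted network. They give an exact algorithm for bounded treewidth and degree, and prove that the least time cannot be approximated within $(1-\varepsilon)\ln n$ unless P = NP. These results leave room for an efficient attacker who matches the optimal attack when given, say, polylogarithmically more time.

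We rule this out on general networks, assuming only P ≠ NP. Even if the entire network can be captured from the given seed within the time limit, no polynomial-time algorithm can guarantee more than $n^\varepsilon$ nodes. This remains so when the algorithm's time limit is multiplied by

$$\rho(n)=n^{2^{-11\sqrt{\log\log n}}}=2^{(\log n)^{1-o(1)}}.$$

A gap of $n^{1-\varepsilon}$ versus $n^\varepsilon$ persists on undefended networks. The construction also raises the lower bound of [16] from $(1-\varepsilon)\ln n$ to $\rho(n)$, and shows that the value of the two-player game is hard to approximate within $\rho(n)$.

The difficulty lies in the gap in time. A node with half of its neighbors active is only twice as slow to capture as one with all of them active, so a node cannot enforce the conjunction of a few conditions. This makes proof systems with several queries awkward to encode. One-round two-prover protocols are easier to encode, but those of [12, 14] reach only inverse polylogarithmic error at polynomial size. We use two provers and several rounds. We observe that the questions of a recursive low-degree test can be split into two nested sequences, one for each prover. We then represent one prover by a tree that the attack must descend, and the other by a tree that it must climb.

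The algebraic tools are taken from earlier work. Recursive low-degree testing with small error is due to Raz and Safra [15] and Arora and Sudan [4]. We follow the degree reduction of Dinur, Fischer, Kindler, Raz and Safra [10]; see also [11]. Saving provers within a recursion goes back to Bellare, Goldwasser, Lund and Russell [7]. The initial test uses the constant-query form, due to Amireddy et al. [3], of the vanishing test of Ben-Sasson and Sudan [8]. Placing many cheap nodes behind a hard instance is a standard device in influence maximization [9].

## 2 Preliminaries

We write $\log$ for the logarithm to base 2 and $\mathbb F$ for the field with a prime number $q$ of elements. The degree of a polynomial is its total degree. By the Schwartz–Zippel lemma, two distinct polynomials of degree at most $D$ agree on at most a $D/q$ fraction of the points.

We use the following weak form of the line–point test of Harsha, Kumar, Saptharishi and Sudan.

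**Theorem 1** ([13, Theorem 1.5]). *There is an absolute constant $c_0$ with the following property. Let $0<\beta\le1/4$, $D\ge1$, $q\ge(D/\beta)^{c_0}$ and $f:\mathbb F^m\to\mathbb F$. Assign a univariate polynomial of degree at most $D$ to each line of $\mathbb F^m$. Suppose that, for a uniform line and a uniform point on it, the assigned polynomial agrees with $f$ with probability at least $2\beta$. Then some polynomial of degree at most $D$ agrees with $f$ on at least a $\beta$ fraction of $\mathbb F^m$.*

In the next definition, a question is identified with the set of random strings that produce it.

**Definition 1** (Two-Prover Protocol). An *$r$-round protocol* consists of:

- a finite set $\Omega$;
- two sequences $\mathcal A_0,\dots,\mathcal A_r$ and $\mathcal B_0,\dots,\mathcal B_r$ of partitions of $\Omega$, where $\mathcal A_0=\mathcal B_0=\{\Omega\}$ and each partition refines its predecessor;
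- a finite nonempty answer set for each prover and each round $1,\dots,r$;
- an acceptance predicate that depends on $\omega\in\Omega$ and the $2r$ answers.

The verifier draws $\omega$ uniformly. In round $j$, the first prover is told the block $A_j(\omega)\in\mathcal A_j$ containing $\omega$, and the second is told $B_j(\omega)\in\mathcal B_j$. A prover's *strategy* specifies an answer for each round and each block of that round. The *value* is the largest acceptance probability over pairs of strategies. The *size* is $|\Omega|$ times the product of the sizes of the answer sets.

## 3 The Model of Security Diffusion Games

We recall the model of [17]. Let $G=(V,E)$ be a simple undirected network with $n$ nodes, and let $d(v)$ be the degree of $v$. A *defense* assigns security resources $\phi(v)\ge0$ to each node.

An *attack* is a sequence $\gamma$ of distinct nodes. Its first node is the *seed*, and every other node must have an earlier neighbor in the sequence. The nodes are captured, or activated, in this order. If $v$ has $a(v)$ earlier neighbors, capturing it takes time

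$$\tau(v)=\begin{cases}d(v)+\phi(v)&\text{if $v$ is the seed,}\\[2pt] \dfrac{d(v)+\phi(v)}{a(v)}&\text{otherwise.}\end{cases}$$

Let $\eta(\gamma,T)$ be the length of the longest prefix of $\gamma$ whose total time is at most $T$.

**Definition 2** (Security Diffusion Game). In the game $(G,\Phi,T)$, the defender picks a defense with $\sum_v\phi(v)\le\Phi$. The attacker sees it and picks an attack $\gamma$ with any seed. The *value* of the game is $\min_\phi\max_\gamma\eta(\gamma,T)$.

## 4 Finding Approximately Optimal Strategies

We start with the attacker's problem, as defined in [17].

**Definition 3** (Optimal Attack Problem). Given $(G,\phi,v_S,T)$, find an attack $\gamma$ with seed $v_S$ that maximizes $\eta(\gamma,T)$. We denote the maximum by $\mathrm{OPT}(T)$.

Our main result is the following.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and let $\rho(n)=n^{2^{-11\sqrt{\log\log n}}}$. On general networks, with $T$ and all $\phi(v)$ polynomially bounded integers:*

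*(a) it is NP-hard to distinguish $\mathrm{OPT}(T)=n$ from $\mathrm{OPT}(\rho(n)T)\le n^\varepsilon$;*

*(b) when $\phi\equiv0$, it is NP-hard to distinguish $\mathrm{OPT}(T)\ge n^{1-\varepsilon}$ from $\mathrm{OPT}(\rho(n)T)\le n^\varepsilon$.*

Capturing the seed alone is an $n$-approximation. By the theorem, the exponent of this trivial ratio cannot be lowered unless P = NP, even with $\rho(n)$ times more time.

We reduce from 3SAT in three steps. Section 4.1 turns a formula into a protocol, and Section 4.2 turns the protocol into a directed network. Section 4.3 removes the directions and proves the theorem. Section 4.4 derives the consequences for the game and for minimum-time diffusion.

Throughout, $\psi$ is a 3-CNF formula with $N$ variables and no repeated clauses, and $N$ is sufficiently large. Let $L$ be the least odd integer with $L\ge\sqrt{\log\log N}$, and let $b=2^L$. Then $b=(\log N)^{o(1)}$ and $b^L\ge\log N$.

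### 4.1 A Two-Prover Protocol with Few Rounds

**Theorem 3.** *From $\psi$ one can construct, in time $N^{O(1)}$, a protocol of size $N^{O(1)}$ with $r=(L+1)/2$ rounds and $|\Omega|\ge N$. Its value is $1$ if $\psi$ is satisfiable, and at most $N^{-1/b^8}$ otherwise.*

We need two lemmas. The first is a standard list-decoding consequence of Theorem 1.

Let $\mathbf p=(p_1,\dots,p_k)$ be points of $\mathbb F^m$, where $1\le k<q$. Let $\ell$ be the curve of degree less than $k$ with $\ell(j)=p_j$. For $v=(v',v'')\in(\mathbb F^m)^2$, define the surface

$$\mu_{\mathbf p,v}(t,s)=\ell(t)+(t-1)\cdots(t-k)\,v'+s\,v''.$$

It has degree at most $k$, and $\mu_{\mathbf p,v}(j,0)=p_j$ for $1\le j\le k$.

**Lemma 1.** *There is an absolute integer constant $c\ge10$ with the following property. Let $0<\delta\le1/2$, $D\ge1$ and $q\ge(kD/\delta)^c$. For every $f:\mathbb F^m\to\mathbb F$ there is a list $\mathcal L$ of at most $16/\delta$ polynomials of degree at most $D$ such that, for every $\mathbf p$ and every family $(g_v)$ of bivariate polynomials of degree at most $D$,*

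$$\Pr_{v,\;z\in\mathbb F^2}\Big[g_v(z)=f(\mu_{\mathbf p,v}(z))\ \text{ and }\ g_v\ne P\circ\mu_{\mathbf p,v}\text{ for all }P\in\mathcal L\Big]\le\delta.$$

*Proof.* Since $kD/\delta\ge2$, we can choose $c$ so that $q\ge(4D/\delta)^{c_0}$ and $q\ge200kD/\delta^2$.

Let $\mathcal L$ consist of the polynomials of degree at most $D$ that agree with $f$ on at least a $\delta/8$ fraction of the points. If there were $J=\lceil16/\delta\rceil$ of them, their agreement sets would cover a fraction of at least $2-J^2D/(2q)>1$. Hence $|\mathcal L|\le16/\delta$.

Let $S$ be the union of these agreement sets. Define $f'(x)=x_1^{D+1}$ on $S$ and $f'(x)=f(x)$ elsewhere. A polynomial of degree at most $D$ agrees with $f'$ on at most $(D+1)q^{m-1}$ points of $S$, and on fewer than $\delta q^m/8$ points outside $S$. Its total agreement is therefore below $\delta/4$. By Theorem 1, the best-fitting polynomials of degree at most $D$ on lines agree with $f'$ on average on less than a $\delta/2$ fraction.

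Write $\mu=\mu_{\mathbf p,v}$ and $z=(t,s)$. Conditioned on $t\notin\{1,\dots,k\}$ and $v''\ne0$, the map $\mu(t,\cdot)$ parametrizes a uniform line, and $g_v(t,\cdot)$ has degree at most $D$. Thus

$$\Pr[g_v(z)=f(\mu(z)),\ \mu(z)\notin S]\le\Pr[g_v(z)=f'(\mu(z))]\le\frac\delta2+\frac{k+1}q.$$

If the event in the lemma occurs with $\mu(z)\in S$, then $g_v$ agrees at $z$ with a different polynomial $P\circ\mu$, where $P\in\mathcal L$. Both have degree at most $kD$, so this has probability at most $16kD/(\delta q)$. The two bounds add up to at most $\delta$. ∎

We now fix the parameters

$$m=b^6,\qquad M=3(m+1),\qquad h=\lceil N^{1/m}\rceil,$$

and a prime $q\in[h^{6c},2h^{6c}]$. Note that $\log h$ exceeds every fixed power of $b$, and that $\log q=O(\log N/b^6)$. The second lemma uses the vanishing test of [3, 8].

**Lemma 2.** *For each $u\in\mathbb F^M$ one can compute, in time $N^{O(1)}$, five points $\mathbf p(u)$ of $\mathbb F^{2M}$ and a test on five field elements such that:*

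- *if $\psi$ is satisfiable, there is a polynomial of degree at most $2Mh$ whose values on $\mathbf p(u)$ pass the test for every $u$;*
- *otherwise, the values of any polynomial of degree at most $h^4$ pass for at most an $h^{-4}$ fraction of $u$.*

*Proof.* Let $H=\{0,\dots,h-1\}\subseteq\mathbb F$, and identify the variables with distinct points of $H^m$. Represent the clause "$x_1=\sigma_1$ or $x_2=\sigma_2$ or $x_3=\sigma_3$" by the point $(x_1,\sigma_1,x_2,\sigma_2,x_3,\sigma_3)\in H^M$. We split any $u\in\mathbb F^M$ into blocks in the same way.

Let $\chi$ be the polynomial with individual degrees below $h$ that equals $1$ on the clauses of $\psi$ and $0$ on the rest of $H^M$. Put $\zeta(X)=\prod_{a\in H}(X-a)$. The five points, padded with zeros, are

$$(x_1,0),\quad(x_2,0),\quad(x_3,0),\quad(u,\zeta(u_1),\dots,\zeta(u_M)),\quad(u,0).$$

Values $c_1,\dots,c_5$ pass the test if

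$$\chi(u)\prod_{j=1}^3(c_j-\sigma_j)=c_4-c_5.\tag{1}$$

Suppose that $\psi$ is satisfiable. Extend a satisfying assignment to a polynomial $A$ on $\mathbb F^m$ of degree at most $mh$. The polynomial $\chi(u)\prod_j(A(x_j)-\sigma_j)$ has degree at most $2Mh$ and vanishes on $H^M$. Dividing it by $\zeta(u_1),\dots,\zeta(u_M)$ leaves a remainder that has individual degrees below $h$ and vanishes on $H^M$, and hence is zero. The polynomial thus equals $\sum_j\zeta(u_j)B_j(u)$ with $\deg B_j\le2Mh-h$. Then $P(u,y)=A(x_1)+\sum_jy_jB_j(u)$ always passes.

Conversely, substitute into (1) the values of a polynomial $P$ of degree at most $h^4$. Both sides become polynomials in $u$ of degree at most $h^5$. Suppose they are identical. At each clause the fourth and fifth points coincide and $\chi=1$, so $P(x_j,0)=\sigma_j$ for some $j$. Assigning $P(x,0)$ to each variable $x$ for which this value is Boolean then satisfies $\psi$. So for unsatisfiable $\psi$ the two sides differ, and (1) holds with probability at most $h^5/q\le h^{-4}$. ∎

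*Proof of Theorem 3.* The protocol has $L$ levels. Each level restricts a polynomial to a surface, and the next level re-encodes the restriction with a smaller degree.

**Degree reduction.** Put $k_i=i+4$ and

$$e_1=h^2,\qquad h_i=\lfloor e_i^{1/b}\rfloor+1,\qquad e_{i+1}=2b\,k_{i+1}h_i.$$

Define $\theta_i:\mathbb F^2\to\mathbb F^{2b}$ by

$$\theta_i(t,s)=\big(t,t^{h_i},\dots,t^{h_i^{b-1}},\,s,s^{h_i},\dots,s^{h_i^{b-1}}\big).$$

Since $e_i<h_i^b$, writing exponents in base $h_i$ expresses every bivariate $g$ of degree at most $e_i$ as $P\circ\theta_i$ with $\deg P\le2bh_i$. We call this $P$ the *lift* of $g$.

For $i<L$ we have $e_{i+1}\le4b(L+4)e_i^{1/b}$. By induction, $e_i\le b^3h^{2/b^{i-1}}$ for all $i\le L$. As $\log h\le(\log N)/b\le b^{L-1}$, this gives $e_L\le4b^3$.

Set $D_i=\prod_{j=i}^L(2^be_j)$. Since $\deg\theta_i\le2^be_i$, we get

$$e_L\le D_L,\qquad D_{i+1}\deg\theta_i\le D_i,\qquad D_i\le(2^bb^3)^Lh^3\le h^4.\tag{2}$$

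**The random string.** Let $m_1=2M$, and $m_i=2b$ for $i\ge2$. The verifier draws a uniform string

$$\omega=(z_0,v_1,z_1,\dots,v_L,z_L),$$

where $z_0\in\mathbb F^M$, and $v_i\in(\mathbb F^{m_i})^2$ and $z_i\in\mathbb F^2$ for $i\ge1$. Let $\pi_i$ be the prefix of $\omega$ ending with $v_i$, and let $\pi_0$ be empty. Level $i$ has a list $\mathbf p_i$ of $k_i$ points:

$$\mathbf p_1=\mathbf p(z_0),\qquad\mathbf p_{i+1}=\big(\theta_i(1,0),\dots,\theta_i(k_i,0),\theta_i(z_i)\big).$$

Its surface is $\mu_i=\mu_{\mathbf p_i,v_i}$, which is determined by $\pi_i$.

**The questions.** There are $L+1=2r$ questions.

- For $1\le i\le L$, the question is $Q_i=(\pi_{i-1},\mu_i(z_i))$, and the answer is an element $a_i\in\mathbb F$.
- The last question is $Q_{L+1}=\pi_L$, and the answer is a bivariate polynomial $g$ of degree at most $e_L$.

The first prover receives $Q_1,Q_3,\dots,Q_L$, and the second receives $Q_2,Q_4,\dots,Q_{L+1}$. The question $Q_{i+2}$ contains $\pi_{i+1}$, which determines $Q_i$. Hence the questions to each prover induce successively finer partitions, as Definition 1 requires.

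The verifier accepts if $g(1,0),\dots,g(5,0)$ pass the test (1) for $u=z_0$, if $g(5+j,0)=a_j$ for all $1\le j<L$, and if $g(z_L)=a_L$.

The random string and the answers together consist of $O(M+bL+e_L^2)=O(b^6)$ field elements. The size and the construction time are therefore $N^{O(1)}$. Also $|\Omega|\ge h^m\ge N$.

**Satisfiable formulas.** Let $P_1$ be the polynomial from Lemma 2. Put $g_i=P_i\circ\mu_i$, and let $P_{i+1}$ be the lift of $g_i$. By induction $\deg g_i\le e_i$, starting from $10Mh\le h^2$. Moreover, $P_i$ depends only on $\pi_{i-1}$, and $g_i$ only on $\pi_i$. The provers can thus answer $a_i=P_i(\mu_i(z_i))=g_i(z_i)$ and $g=g_L$.

We have $g_{i+1}(j,0)=g_i(j,0)$ for $1\le j\le k_i$, and $g_{i+1}(5+i,0)=g_i(z_i)=a_i$. So the verifier always accepts.

**Unsatisfiable formulas.** Fix the provers' strategies. For each $i\le L$ and each $\pi_{i-1}$, they define a function $f_{\pi_{i-1}}:\mathbb F^{m_i}\to\mathbb F$ with $a_i=f_{\pi_{i-1}}(\mu_i(z_i))$.

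Call $(c_1,\dots,c_{k_i})$ *$i$-consistent* if $c_1,\dots,c_5$ pass the test for $u=z_0$ and $c_{5+j}=a_j$ for $1\le j<i$. The set of $i$-consistent vectors depends only on $(\pi_{i-1},z_{i-1})$. For a bivariate polynomial $g$, let $\mathcal E_i(g)$ be the event that $(g(1,0),\dots,g(k_i,0))$ is $i$-consistent and $g(z_i)=a_i$.

For $1\le i\le L$, let $\mathrm{val}_i$ be the largest probability of $\mathcal E_i(g)$ when $g$ is chosen as a function of $\pi_i$ and has degree at most $D_i$. The acceptance probability is at most $\mathrm{val}_L$. Put $\delta_i=h^{-4^{1-i}}$ and $\mathrm{val}_0=\delta_0=h^{-4}$. We claim that

$$\mathrm{val}_i\le\delta_i+\frac{16}{\delta_i}\,\mathrm{val}_{i-1}\qquad(1\le i\le L).\tag{3}$$

By (2), $k_iD_i/\delta_i\le h^6$, and also $\delta_i\le\delta_L=h^{-4/b^2}\le1/6$. So Lemma 1 applies to each $f_{\pi_{i-1}}$ with parameters $k_i,D_i,\delta_i$. It gives a list $\mathcal L_{\pi_{i-1}}$, which does not depend on $z_{i-1}$.

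Apply the lemma with $(\pi_{i-1},z_{i-1})$ fixed. Except with probability $\delta_i$, the event $\mathcal E_i(g)$ implies that $g=P\circ\mu_i$ for some $P\in\mathcal L_{\pi_{i-1}}$. In that case the vector $P(\mathbf p_i)$ is $i$-consistent.

For each $\pi_{i-1}$, let $P^*$ be the member of the list for which $P^*(\mathbf p_i)$ is most likely, over $z_{i-1}$, to be $i$-consistent. Take $P^*=0$ if the list is empty. A union bound gives

$$\Pr[\mathcal E_i(g)]\le\delta_i+\frac{16}{\delta_i}\Pr[P^*(\mathbf p_i)\text{ is $i$-consistent}].$$

For $i=1$, the last probability is at most $\mathrm{val}_0$ by Lemma 2. For $i\ge2$, the last event is exactly $\mathcal E_{i-1}(P^*\circ\theta_{i-1})$. The polynomial $P^*\circ\theta_{i-1}$ depends only on $\pi_{i-1}$ and has degree at most $D_{i-1}$ by (2). This proves (3).

Since $\delta_{i-1}=\delta_i^4$, induction gives $\mathrm{val}_i\le\delta_i+32\delta_i^3\le2\delta_i$. Hence the value is at most $2h^{-4/b^2}\le2N^{-4/b^8}\le N^{-1/b^8}$. ∎

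### 4.2 From Protocols to Directed Networks

Let $\mathcal D$ be a directed network with a source $s$, a target $t$ and nonnegative integer node weights $w$, where $w(s)=0$. An *activation sequence* lists distinct nodes, starting with $s$. Each later node $v$ must have an earlier in-neighbor, and it costs $w(v)$ divided by the number of its earlier in-neighbors. Let $\mathrm{cost}(\mathcal D)$ be the least total cost of a sequence ending at $t$, or $\infty$ if there is none.

**Lemma 3.** *From an $r$-round protocol of value $\mathrm{val}$ one can construct $\mathcal D$, with construction time and weights polynomial in $r$ and the size of the protocol, such that:*

- *if $\mathrm{val}=1$, then $\mathrm{cost}(\mathcal D)\le(2r+1)|\Omega|$;*
- *if $\mathrm{cost}(\mathcal D)\le K|\Omega|$ with $K\ge1$, then $\mathrm{val}\ge(2K)^{-4^{r+1}}$.*

*Proof.* Below, $\alpha$ and $\beta$ denote answer sequences of the first and the second prover.

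**The set of nodes.** For each level $0\le j\le r$ and all $\alpha,\beta$ of length $j$, create:

- a *left node* $x(A,\alpha)$ for each $A\in\mathcal A_j$, of weight $|A|$ if $j\ge1$;
- a *right node* $y(B,\beta)$ of weight $|B|^2$ for each $B\in\mathcal B_j$;
- a *connector* $o(\omega,\beta)$ of weight $0$ for each $\omega\in\Omega$.

The left node of level $0$ is $s$, and the right node of level $0$ is $t$.

**The set of arcs.** Create one copy of each of the following arcs, where $\omega\in\Omega$, $\alpha$ and $\beta$ have length $j$, and $a$ is an answer for round $j+1$:

- $x(A_j(\omega),\alpha)\to x(A_{j+1}(\omega),\alpha a)$, for $j<r$;
- $x(A_r(\omega),\alpha)\to o(\omega,\beta)$, for $j=r$, if the verifier accepts $(\omega,\alpha,\beta)$;
- $o(\omega,\beta)\to y(B_j(\omega),\beta)$, for $j\le r$;
- $y(B_{j+1}(\omega),\beta a)\to o(\omega,\beta)$, for $j<r$.

Suppose first that some pair of strategies always wins. We activate the nodes whose answers follow these strategies. We take the left nodes by increasing level, and then, for $j=r,\dots,0$, the connectors and the right nodes of level $j$. Each of these right nodes $y(B,\beta)$ has $|B|$ active in-neighbors and costs $|B|$. So each of the $r$ positive left levels and $r+1$ right levels costs $|\Omega|$.

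Now suppose that a sequence reaches $t$ at cost at most $K|\Omega|$. Call its nodes *active*.

**The second prover.** Let $\mathcal Y_0=\{t\}$. For $j<r$, form $\mathcal Y_{j+1}$ as follows. For each $y(B,\beta)\in\mathcal Y_j$ and each $B'\in\mathcal B_{j+1}$ contained in $B$, select one active node $y(B',\beta a)$, if there is one. The second prover answers $a$ on $B'$. On blocks with no selected node, the answer is arbitrary.

The blocks occurring in $\mathcal Y_j$ are disjoint. Let $X_j$ be their union. Let $X_{r+1}$ consist of those $\omega\in X_r$ for which $o(\omega,\beta)$ is active, where $y(B_r(\omega),\beta)\in\mathcal Y_r$.

If an in-neighbor $o(\omega,\beta)$ of $y(B,\beta)\in\mathcal Y_j$ is active, then $\omega\in B\cap X_{j+1}$. For $j=r$ this is the definition, and for $j<r$ it holds because the connector has an active in-neighbor. By the Cauchy–Schwarz inequality,

$$K|\Omega|\ \ge\sum_{y(B,\beta)\in\mathcal Y_j}\frac{|B|^2}{|B\cap X_{j+1}|}\ \ge\ \frac{|X_j|^2}{|X_{j+1}|}.$$

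Induction gives $|X_j|\ge K^{1-2^j}|\Omega|$. With $J=K^{2^{r+1}}$, we obtain $|X_{r+1}|\ge(K/J)|\Omega|$.

**The first prover.** Let $\nu(\omega)$ count the active left nodes of positive level whose blocks contain $\omega$. Such a node has a single in-neighbor and costs its full weight, so $\sum_\omega\nu(\omega)\le K|\Omega|$. Hence $\nu(\omega)>2J$ for at most a $K/(2J)$ fraction of $\Omega$. Call $\omega$ *good* if $\omega\in X_{r+1}$ and $\nu(\omega)\le2J$. At least a $1/(2J)$ fraction of $\Omega$ is good.

Independently for each round $j$ and block $A\in\mathcal A_j$, choose a uniform active node $x(A,\alpha)$ of level $j$. The first prover answers with the last entry of $\alpha$, or arbitrarily if there is no such node.

Fix a good $\omega$, and let $\beta$ be the second prover's answers on it. The connector $o(\omega,\beta)$ is active, so the verifier accepts $(\omega,\alpha,\beta)$ for some active node $x(A_r(\omega),\alpha)$. All ancestors of this node in the left tree are active too. With probability at least $(2J)^{-r}$, the random choices select this path in all $r$ rounds, and the verifier accepts. Averaging over the choices gives

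$$\mathrm{val}\ge(2J)^{-(r+1)}\ge(2K)^{-(r+1)2^{r+1}}\ge(2K)^{-4^{r+1}}.\qquad∎$$

### 4.3 Hardness of Approximating the Optimal Attack

One more lemma lets us replace security resources by edges.

**Lemma 4.** *Let $\phi$ be an integer defense on $G$ that is positive on at most $n_1$ nodes, where $n_1\ge1$, and let $\Theta\ge\max_v\phi(v)$ be an integer. Add a clique of $n_1\Theta+2$ new nodes, join each old node $v$ to $\phi(v)$ of them, and remove all resources. Then attacks that avoid the clique keep their activation times, and the first clique node in any attack takes time greater than $\Theta$.*

*Proof.* The new degree of an old node $v$ is $d(v)+\phi(v)$. The first clique node has degree greater than $n_1\Theta$, and it is either the seed or has at most $n_1$ active neighbors. ∎

*Proof of Theorem 2.* Apply Theorem 3 and Lemma 3 to $\psi$, and put

$$U=(2r+1)|\Omega|,\qquad R=\lfloor N^{1/b^{10}}\rfloor.$$

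If $\psi$ is satisfiable, then $\mathrm{cost}(\mathcal D)\le U$. Otherwise $\mathrm{cost}(\mathcal D)>RU$. Indeed, $4^{r+1}=8b$, so a cost of at most $RU$ would imply $2(2r+1)R\ge N^{1/(8b^9)}$, which fails for large $N$.

We have $b^{10}\le2^{20+10\sqrt{\log\log N}}$. Consequently,

$$\rho(n)=R^{o(1)}\quad\text{whenever }N\le n\le N^{O(1)}.\tag{4}$$

All the networks below have sizes in this range.

Let $W=\sum_vw(v)$. Add to $\mathcal D$ a further $W$ parallel arcs from $t$ to every other node, and let $F$ be the resulting number of arcs. We build an undirected network $G$ as follows.

- **The set of nodes.** Keep the nodes of $\mathcal D$, which we call *core nodes*. For each arc $e$, add a *gate* $g_e$ and $RUF$ *relays*. Let $n_0$ be the number of nodes so far. Finally, add $Z=n_0^{\lceil3/\varepsilon\rceil}$ *leaves*.
- **The set of edges.** For each arc $e=(u,v)$, join every relay of $e$ to $u$ and to $g_e$, and join $g_e$ to $v$. Join every leaf to $t$.

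Put $\lambda=3Z$, which is at least the sum of all degrees. Let $\phi(v)=\lambda w(v)$ on core nodes, $\phi(g_e)=\lambda RU$ on gates, and $\phi=0$ elsewhere. The seed is $s$, and $T=4\lambda U$. For fixed $\varepsilon$, all these quantities are polynomial in $N$.

**Satisfiable formulas.** Capture core nodes along a sequence of $\mathcal D$ that reaches $t$ at cost at most $U$. Then capture the other core nodes, and finally the leaves. Immediately after each core node, capture the relays and then the gates of all its outgoing arcs.

The degree terms of all activation times add up to at most $\lambda$. The resource terms add up to at most:

- $\lambda$ for the gates, since each of the $F$ gates has at least $RUF$ active neighbors;
- $\lambda U$ for the core nodes up to $t$;
- $\lambda$ for the other core nodes, since each has at least $W$ active neighbors.

The whole network is thus captured in time at most $\lambda(U+3)\le T$.

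**Unsatisfiable formulas.** We claim that no attack from $s$ captures $t$ within time $\lambda RU=RT/4$, even if the seed's time is not counted. Suppose that one does, and stop it at $t$.

For an arc $e=(u,v)$, consider the first captured node, if any, among $u$, $g_e$ and the relays of $e$. It cannot be a relay, which would have no active neighbor. It cannot be $g_e$, whose only active neighbor would be $v$, so that it would take time greater than $\lambda RU$. Hence it is $u$.

It follows that when a core node $v\ne s$ is captured, each of its active neighbors is the gate of an arc $(u,v)$ whose tail $u$ is already active. None of these arcs is an added one, because $t$ comes last. The core nodes of the attack therefore form an activation sequence of $\mathcal D$. Each takes time at least $\lambda$ times its cost in that sequence. This gives $\mathrm{cost}(\mathcal D)\le RU$, a contradiction.

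No leaf can be captured before $t$, so $\mathrm{OPT}(RT/4)\le n_0\le n^\varepsilon$. Together with (4), this proves (a).

**Undefended networks.** Since $n_0\ge\max(W,RU)$, we may apply Lemma 4 with $n_1=n_0$ and $\Theta=\lambda n_0\ge RT/4$. The new network has $n\le Zn_0^3$ nodes. As $n_0^3\le Z^\varepsilon\le n^\varepsilon$, we get $Z\ge n^{1-\varepsilon}$.

If $\psi$ is satisfiable, then $\mathrm{OPT}(T)\ge Z$. Otherwise, neither a clique node nor $t$ can be captured within time $RT/4$, so $\mathrm{OPT}(RT/4)\le n_0\le n^\varepsilon$. Together with (4), this proves (b). ∎

### 4.4 The Value of the Game and the Fastest Diffusion

In the full game, the defender chooses the resources and the attacker chooses the seed. An almost polynomial gap survives both choices.

**Theorem 4.** *On general networks, the value of a security diffusion game $(G,\Phi,T)$ is NP-hard to approximate within a factor of $\rho(n)$.*

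*Proof.* Take $\kappa=\lfloor R/8\rfloor$ copies of the defended network from the proof of Theorem 2(a), and identify their seeds. Apply Lemma 4 with $n_1=\kappa n_0$ and $\Theta=\lambda n_0$. Give the defender the budget $\Phi=\kappa T$, and set the time limit to $2\kappa T\le RT/4$.

Suppose that $\psi$ is satisfiable. Without resources, all copies can be captured from $s$ in time $\kappa T$. Any defense delays this attack by at most $\Phi$. The value is therefore at least $\kappa Z$.

Suppose that $\psi$ is unsatisfiable. No attack captures a clique node in time, even as its seed. If the seed is $s$, no copy of $t$ is reached. Otherwise the seed lies in one copy, and every other copy can be entered only through $s$, so its target is not reached. The value is therefore at most $Z+\kappa n_0\le2Z$.

The gap is $\kappa/2$, and the theorem follows from (4). ∎

We finally turn to the problems of [16]. There, each node $u$ has an influence $w_{uv}\ge0$ on each neighbor $v$, and influences need not be symmetric. The seed is given and costs nothing. Activating $v$ takes time $\sum_uw_{uv}\big/\sum_{u\text{ active}}w_{uv}$. *Optimal Partial Diffusion Sequence* asks for the least time needed to activate a given number of nodes. *Optimal Full Diffusion Sequence* asks for the least time needed to activate all of them.

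**Theorem 5.** *Both problems are NP-hard to approximate within a factor of $\rho(n)$. For the partial problem, this holds even when every edge has influence $1$ in both directions.*

*Proof.* For the partial problem, take the network from Theorem 2(b) and ask for $Z$ nodes. The least time is at most $T$ if $\psi$ is satisfiable, and greater than $RT/4$ otherwise.

For the full problem, take the network from Theorem 2(a) with unit influences. Add a node $v^*$ adjacent to all others, with influence $\phi(v)$ on each node $v$. Let $t$ have influence $1$ on $v^*$, and let all other nodes have influence $0$ on it. Until $v^*$ is active, all non-seed activation times are those of $(G,\phi)$. The node $v^*$ can be activated only after $t$, and it then takes time $1$. So the least time is at most $T+1$ if $\psi$ is satisfiable, and greater than $RT/4$ otherwise.

In both cases the claim follows from (4). ∎

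## 5 Discussion and Conclusions

We strengthened the NP-completeness of Optimal Attack to hardness of approximation within $n^{1-\varepsilon}$, even when the time limit is extended by an almost polynomial factor. Unless P = NP, this limits the worst-case guarantee of every deterministic polynomial-time attack heuristic. Our instances have nodes of large degree, so the result does not address bounded-degree networks or the random networks used in the experiments of [17].

The exponent in the number of captured nodes is optimal, but we have not determined the optimal factor in time. That factor cannot reach the maximum degree $\Delta$ in Theorem 2(a). If $\mathrm{OPT}(T)=n$, then $\sum_v(d(v)+\phi(v))\le\Delta T$, so every attack that lists all nodes finishes within time $\Delta T$.

Whether the problem remains NP-hard with a factor $n^\delta$ in time, for some fixed $\delta>0$, is open. The reductions of Sections 4.2 and 4.3 would give this from any polynomial-time construction of two-prover protocols for 3SAT with a constant number of rounds, perfect completeness and polynomially small error.
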